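\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ev}{\mathsf{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{DECODE: Plackett-Luce Scores Can Be Learned from Any Crowd That Fails a Test of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deep Plackett-Luce Model from Evidence}
\institute{}
\maketitle

\begin{abstract}
Crowdsourced $k$-ary preferences are usually aggregated by fitting a model of worker errors together with a Plackett-Luce model. This leaves two questions. First, do the answers determine the scores when the errors follow no known model? Second, how many clean rankings are the answers worth? We let the crowd be an arbitrary unknown channel acting jointly on all latent rankings, so workers may lie, drift and collude. We take $k$ fixed, and the scores bounded and sufficiently spread. For the first question, we prove that every nonconstant linear combination of ranking probabilities determines the score function up to shift and sign, with a Lipschitz inverse. For the second, we propose \textbf{DE}ep plackett-lu\textbf{C}e m\textbf{O}del from evi\textbf{DE}nce (DECODE), which converts any test of independence between tasks and answers into an estimator. When the test rejects at level $e^{-J}$, DECODE attains the rate of $J$ clean rankings. As consequences, mutual information characterizes learnability from every known crowd up to a logarithmic factor, and we obtain sharp minimax rates under unknown confusion matrices and a colluding majority.
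\end{abstract}

\section{Introduction}
Scores for essays, images and language-model outputs are often learned from people who rank $k$ objects at a time. When the rankings follow the Plackett-Luce model, minimax rates are known for finitely many objects \cite{hajek,shah}, and nearly optimal rates are known for scores given by neural networks \cite{luo}.

Real workers make errors, and the usual remedy is to parameterize them. For example, a worker may have a flip rate \cite{chen,suh}, a temperature \cite{jin,shejole} or a denoising vector \cite{ropal}. DATELINE \cite{dateline}, the starting point of this paper, joins a deep score function to an uncertainty vector for each worker, with the goal of learning from agnostic crowds.

Two obstacles stand before that goal. First, it is unclear whether scores and errors can be separated at all. The bounds in \cite{dateline} concern the first choice of a single worker whose uncertainty vector is given. Second, there is no measure of what a crowd is worth once it leaves the postulated family.

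We address both obstacles without a model of the workers. Our only assumption on the crowd is that its answers depend on the objects through the latent rankings. We first prove that the Plackett-Luce model is rigid (Theorem~\ref{thm:rigid}): the expectation of any nonconstant function of the ranking determines the scores up to shift and sign, even if that function is unknown. We then prove our main result (Theorem~\ref{thm:main}): \emph{evidence that the answers depend on the tasks at all can be used as sample size}. The evidence may come from any test, whatever model of the crowd inspired it. Corollary~\ref{cor:mi} and Theorem~\ref{thm:minimax} derive learning thresholds and minimax rates from this principle.

The closest precedent for rigidity is the observation of Hausman et al.\ \cite{hausman} that a nonlinear link identifies misclassification rates in binary choice. Kallus \cite{kallus} treats independent pairwise comparisons with an unknown link, and his quasi-likelihood rate assumes a margin inequality of the kind that we prove in our model. Ranking models were studied algebraically in \cite{sturmfels}. For colluding workers, Datar et al.\ \cite{datar} need an honest majority, against a stronger adversary that sees the objects. We borrow e-variables and their sequential form from \cite{vovk,grunwald}, the exponential Hellinger argument from likelihood theory \cite{zhang}, and local entropy from \cite{lecam}. We know of no earlier guarantee that covers arbitrary channels.

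Section~\ref{sec:setting} defines the setting, and Section~\ref{sec:pl} describes the Plackett-Luce model as a linear space. Section~\ref{sec:decode} constructs DECODE, Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{c@{\quad}l}
\hline
Notation & Explanation\\ \hline
$\mu$, $\nu=\mu^k$ & laws of one object and of one task\\
$f^*$ & true score function, with values in $[-B,B]$\\
$X_j$, $\sigma_j$ & the $j$-th task and its latent ranking, $j\le n$\\
$Y$ & all answers of the crowd\\
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$ & norm and inner product of $L^2(\mu)$ or $L^2(\nu)$\\
$\ev$ & e-variable against independence of tasks and answers\\ \hline
\end{tabular}
\vskip 0.1in
\caption{Common notations.}\label{tab}
\end{table}

\section{New setting: Preferences from an arbitrary crowd}\label{sec:setting}
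Table~\ref{tab} lists our notation. Fix $k\ge2$. For $u\in\mathbb{R}^k$ and a permutation $\sigma\in S_k$, let
\[
P_\sigma(u)=\prod_{i=1}^k\frac{e^{u_{\sigma(i)}}}{\sum_{l\ge i}e^{u_{\sigma(l)}}}.
\]
This is the law of the decreasing order of $u$ after adding independent standard Gumbel noise \cite{yellott}. The data arise in three steps.
\begin{itemize}
\item The learner draws tasks $X_1,\dots,X_n$ independently. Each consists of $k$ independent objects from a known law $\mu$.
\item Each task independently receives a latent ranking $\sigma_j$ with probabilities $P_\sigma(f^*(X_j))$, where $f^*$ is applied to each object.
\item A \emph{crowd} is any Markov kernel from $S_k^n$ to a finite set. It maps $(\sigma_1,\dots,\sigma_n)$ to the answers $Y$. The learner sees only $X=(X_1,\dots,X_n)$ and $Y$.
\end{itemize}

\begin{remark}
This covers arbitrary confusion matrices, position bias, partial rankings, answers attached to the wrong task, and adversaries who know every latent ranking. Some restriction on access to the objects is necessary, since a crowd that reads them can simulate any other score function.
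\end{remark}

\section{Plackett-Luce model}\label{sec:pl}
\subsection{A linear perspective}
A \emph{head} is a function $G=\sum_\sigma a_\sigma P_\sigma$ with real coefficients. The coefficients are unique, because $P_\sigma\to1$ when the scores move far apart in the order $\sigma$. Let $|G|$ be their Euclidean norm, so that $\sup_u|G(u)|\le|G|$. Let $\cR$ be the space of heads, and let $\cR_0$ be the subspace where $\sum_\sigma a_\sigma=0$.

Heads are invariant under a common shift of the scores. For a score function $f$, write $G\circ f$ for the function $(x_1,\dots,x_k)\mapsto G(f(x_1),\dots,f(x_k))$. By exchangeability, $\int P_\sigma\circ f\,d\nu=1/k!$. Hence the latent rankings are marginally uniform, and $G\circ f$ has mean zero for $G\in\cR_0$.

\subsection{Deficiency of likelihood methods}
A likelihood analysis meets two difficulties in our setting.
\begin{itemize}
\item Noise destroys convexity. For $k=2$ and a flip rate in $(0,1/2)$, the negative log-likelihood is a bounded nonconstant function of the score difference. Thus the log-concavity used in \cite{dateline} is not available.
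\item Maximizing over crowds is vacuous. The crowd that always outputs the observed $Y$ gives likelihood one to every score function.
\end{itemize}

\section{Deep Plackett-Luce model from evidence}\label{sec:decode}
\subsection{Evidence}
An \emph{e-variable} is a function $\ev(x,y)\ge0$ with $\int\ev(x,y)\,\nu^n(dx)\le1$ for every $y$. We call $\log\ev(X,Y)$ the \emph{evidence}. Any level-$\alpha$ test of the hypothesis that $X\sim\nu^n$ is independent of $Y$ gives the e-variable $\mathbf 1\{\text{reject}\}/\alpha$. Averages of e-variables are e-variables.

\subsection{Pseudo-labels}
Put $\ev'=1+\frac12(\ev-\int\ev\,d\nu^n)$. For each $y$ this is a positive probability density with respect to $\nu^n$, and $\ev'\ge\ev/2$. Let $e_j$ be its conditional density for task $j$ given $X_1,\dots,X_{j-1}$ and $Y$, and put
\[
b_j=\sqrt{e_j}-1\in L^2(\nu).
\]
Then $\ev'(X,Y)=\prod_je_j(X_j)$. The pseudo-labels $Z_1,\dots,Z_n$ are centered Gaussian variables with covariances $\langle b_i,b_j\rangle$. Specifically, $Z_j=\sum_{i\le j}L_{ji}\zeta_i$, where the $\zeta_i$ are fresh independent standard Gaussians and the $L_{ji}$ are the Gram-Schmidt coefficients of $b_j$. Thus $Z_j$ depends only on $\zeta$, $Y$ and the earlier tasks.

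\subsection{DECODE estimator}
Let $\cF$ be a finite class of score functions, such as neural networks with quantized weights. DECODE fits one score function and one head to the pseudo-labels:
\begin{equation}\label{eq:est}
(\hat f,\hat H)\in\arg\max\Big\{\sum_{j=1}^nZ_j\,(H\circ f)(X_j):\ f\in\cF,\ H\in\cR_0,\ \|H\circ f\|=1\Big\}.
\end{equation}
The head has $k!-1$ parameters, however large or complicated the crowd is.

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Prerequisites}
\begin{definition}
Let $m=20\cdot4^k$ and $\gamma>0$. A score function is \emph{$\gamma$-spread} if, with probability at least $\gamma$, the scores of $m$ independent objects are pairwise at least $\gamma$ apart. Let $\Theta$ be the set of $\gamma$-spread functions with values in $[-B,B]$.
\end{definition}
Every score function whose law has at least $m$ support points is spread for some $\gamma$. A condition of this kind is needed: if $k=2$ and $f^*$ takes two values, their gap is confounded with a flip rate.

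\begin{definition}
Let $\dist_+(f,f')=\inf_{t\in\mathbb R}\|f-f'-t\|$, and let $\dist(f,f')=\min\{\dist_+(f,f'),\dist_+(-f,f')\}$.
\end{definition}

\begin{definition}
For a set $\pi$ of disjoint pairs $i<j$ in $\{1,\dots,k\}$, possibly empty, let $\tau_\pi(u)=\prod_{ij\in\pi}\tanh\frac{u_i-u_j}{2}$. Let $\cM$ be the span of the $\tau_\pi$.
\end{definition}

We illustrate the results on two classes.
\begin{itemize}
\item The \emph{finite class} is $\Theta$ with $\mu$ uniform on $d$ objects. Put $\rho(J)=\min\{1,d/J\}$.
\item The \emph{smooth class} consists of the members of $\Theta$ with $\beta$-H\"older norm at most $B$, with $\mu$ uniform on $[0,1]^p$. Put $\rho(J)=\min\{1,J^{-2\beta/(2\beta+p)}\}$.
\end{itemize}
For lower bounds, we assume that the class contains a $2\gamma$-spread function $f^\circ$ whose supremum norm, respectively H\"older norm, is at most $B/2$. This holds for all small $\gamma$, uniformly in $d\ge m$.

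The constants $c,C>0$ depend only on $k,B,\gamma$, and on $\beta,p$ for the smooth class. A constant $C_\delta$ may also depend on the failure probability $\delta\in(0,1)$.

\subsection{Rigidity}
The first theorem needs no smoothness of the score functions. The proof is in Appendix~A1.

\begin{theorem}\label{thm:rigid}
\textbf{(Rigidity of the Plackett-Luce model)}
(1) For all $f,f'\in\Theta$ and $G,H\in\cR_0$,
\[
|G|\,\dist(f,f')\le C\,\|G\circ f-H\circ f'\|.
\]
(2) The reflection $u\mapsto G(-u)$ of a head $G$ is a head if and only if $G\in\cM$.

\noindent(3) If $k\ge3$ and $G$ is a linear combination of the winning probabilities $e^{u_i}/\sum_le^{u_l}$, then (1) holds with $\dist_+$.
\end{theorem}

\begin{remark}
The probability that a worker with a fixed confusion matrix gives a particular answer is a head. Hence every such worker, except a pure spammer, identifies $f^*$ up to shift and sign. The matrix may be unknown and singular. The sign is lost exactly when all answer probabilities lie in $\cM$, as always happens for $k=2$. In that case $-f^*$ gives the same law if the worker first reverses the ranking.
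\end{remark}

\subsection{Evidence as sample size}
We now state the main result. The proof is in Appendix~A2.

\begin{theorem}\label{thm:main}
\textbf{(Error of DECODE under an arbitrary crowd)}
Let $f^*\in\Theta$, and let $\cF\subset\Theta$ be finite. Suppose that $J,\varepsilon>0$ satisfy $J\varepsilon^2\ge1$, $\min_{f\in\cF}\dist_+(f,f^*)\le\varepsilon$, and
\begin{equation}\label{eq:ent}
\#\{f\in\cF:\dist(f,f^*)\le R\varepsilon\}\le e^{RJ\varepsilon^2},\qquad R=1,2,\dots
\end{equation}
Then, for every $n$, every crowd and every e-variable,
\[
\Pr\big(\log\ev(X,Y)\ge J\ \text{ and }\ \dist(\hat f,f^*)>C_\delta\,\varepsilon\big)\le\delta.
\]
If $k\ge3$ and the crowd uses only the winners $\sigma_j(1)$, the conclusion holds with $\dist_+$.
\end{theorem}

\begin{remark}
The hypotheses always hold with
\[
\varepsilon^2=\min_{f\in\cF}\dist_+(f,f^*)^2+\frac{1+\log|\cF|}{J}.
\]
This is the usual oracle inequality, with the evidence in place of the sample size. For networks with $P$ weights of $b$ bits each, $\log|\cF|\le Pb$. Since the evidence is observed, the learner can see what the answers are worth without trusting any model of the workers.
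\end{remark}

When the crowd is known, likelihood ratios are natural e-variables. Let $p_f(x\mid y)$ be the density of $X$ given $Y$ with respect to $\nu^n$, under the score $f$. The information density $\iota_f=\log p_f(X\mid Y)$ has mean $I_f(X;Y)$, the mutual information.

\begin{corollary}\label{cor:mi}
\textbf{(Learning threshold of any known crowd)}
Consider the finite class, $n\ge2$, and any known crowd.
(1) If $J\ge Cd\log n$, DECODE with suitable $\ev$ and $\cF$ satisfies, for all $f^*\in\Theta$,
\[
\Pr\big(\iota_{f^*}\ge J\ \text{ and }\ \dist(\hat f,f^*)^2>C_\delta\,d/J\big)\le\delta.
\]
(2) If $I_f(X;Y)\le cd$ for all $f\in\Theta$, every estimator has $\dist(\hat f,f^*)\ge c$ with probability at least $1/2$ for some $f^*\in\Theta$.
\end{corollary}

\subsection{Minimax rates}
Suppose that $W$ workers answer $N\ge2$ tasks each, in an alphabet of size $k!$. A set of workers is \emph{memoryless} if, given all latent rankings, their answers are independent and worker $w$ answers task $j$ with law $T_w(\cdot\mid\sigma_j)$. The \emph{quality} of such a worker is
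\[
q_w=\max_{\sigma,\sigma'}\mathrm{TV}\big(T_w(\cdot\mid\sigma),T_w(\cdot\mid\sigma')\big)^2.
\]
For $q\in(0,1]$, let $\mathcal C$ be the set of crowds in which some $M$ workers are memoryless with average quality at least $q$. Their identities and matrices are unknown, and the other workers are arbitrary. The next theorem is proved in Appendix~A3.

\begin{theorem}\label{thm:minimax}
\textbf{(Minimax rates with colluding workers)}
Consider the finite or the smooth class, and put
\[
J=MNq\min\{1,Nq\}.
\]
(1) If $J\ge C\log\binom WM$, DECODE with suitable $\ev$ and $\cF$ has $\dist(\hat f,f^*)^2\le C_\delta\,\rho(J)$ with probability at least $1-\delta$, for every $f^*$ in the class and every crowd in $\mathcal C$.

\noindent(2) Every estimator has $\dist(\hat f,f^*)^2\ge c\,\rho(J)$ with probability at least $1/2$, for some $f^*$ in the class and some crowd in $\mathcal C$.

\noindent(3) If $W\ge32M(k!)^N$, then (2) holds with $1$ in place of $\rho(J)$.
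\end{theorem}

\begin{remark}
Parts (1) and (2) show that the dependence on the evidence in Theorem~\ref{thm:main} cannot be improved. For constant $q$ and large $W/M$, order $\log(W/M)$ answers per worker are necessary and sufficient to learn as if the colluders were absent. For $M=W$, the condition in (1) is void. In the first-stage model of \cite{dateline}, a worker shifts the winner cyclically by an amount with law $\eta_w$, so $q_w$ is of order $(\max_t\eta_w^t-1/k)^2$.
\end{remark}

\section{Conclusions}\label{sec:end}
A crowd that sees the objects only through Plackett-Luce rankings cannot show dependence on them without revealing their scores, up to shift and sign. DECODE turns the evidence of such dependence into sample size. Three limitations remain. Our constants come from compactness and are not explicit in $k$. Problem~\eqref{eq:est} is nonconvex, and we make no claim about running time. Finally, noise that depends directly on the objects, including worker-specific temperatures, lies outside our setting.

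\appendix

\subsection*{A0: Required Lemmas}
Write $\lambda_i=e^{u_i}$, $\lambda_S=\sum_{i\in S}\lambda_i$ and $\partial_l=\partial/\partial u_l$. A head is a meromorphic function of $u\in\mathbb C^k$, and a rational function of $\lambda$ that is homogeneous of degree zero. It can be written over the denominator $\Lambda=\prod_{|S|\ge2}\lambda_S$, with numerator and denominator of degree less than $2^{k-1}$ in each variable.

Let $\cR^-$ be the space of reflected heads. These obey the same degree bound over the reciprocal polynomial $\Lambda^-$. Put $D=2^{k+1}$, so that $m=5D^2$ and $D\ge4k$. All members of $\cR+\cR^-$, and all $\partial_lG$ with $G\in\cR$, can be written over $\Lambda^2\Lambda^-$ with degrees at most $D$ in each variable.

Below, a \emph{tuple} $I=(i_1,\dots,i_k)$ always has distinct entries, and $u_I=(u_{i_1},\dots,u_{i_k})$.

\begin{lemma}\label{lem:grid}
\textbf{(Interpolation)} Take at least $eE+k$ points on an irreducible curve $\Gamma\subset\mathbb C^2$ of degree $e$. If a polynomial on $(\mathbb C^2)^k$ has degree at most $E$ in each argument and vanishes on all tuples of these points, it vanishes on $\Gamma^k$. Likewise, a polynomial in at most $k$ variables, of degree at most $E$ in each, is zero if it vanishes on all tuples from a set of $E+k$ numbers.
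\end{lemma}
\begin{proof}
Fix $k-1$ arguments at distinct points. The remaining argument has more than $eE$ zeros on $\Gamma$, so by B\'ezout's theorem it may range over all of $\Gamma$. Repeat for each argument. The second claim is the case of a line. \qed
\end{proof}

\begin{lemma}\label{lem:norm}
\textbf{(Norm equivalence)} (a) Over all $\gamma$-separated $u\in[-B,B]^m$, the quantities $\max_I|K(u_I)|$ are uniformly equivalent norms on $\cR+\cR^-$. (b) For $f\in\Theta$ and $G\in\cR$, we have $c|G|\le\|G\circ f\|\le|G|$. (c) For $f,f'\in\Theta$, we have $\|G\circ f-G\circ f'\|\le C|G|\dist_+(f,f')$.
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:grid} and compactness. Applying it to the scores of $m$ independent objects gives $m^k\|G\circ f\|^2\ge c\gamma|G|^2$, which proves (b). Part (c) follows from shift invariance and the bound $|\partial_l\log P_\sigma|\le k$ on $\mathbb R^k$. \qed
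\end{proof}

\begin{lemma}\label{lem:sym}
\textbf{(Symmetries of a head)} Let $G$ be a nonconstant head.
(a) If $\chi$ is holomorphic on a disc $U$ and $\sum_l\chi(u_l)\partial_lG(u)=0$ near the diagonal of $U^k$, then $\chi$ is constant.
(b) No number with nonzero real part is a period of $G$ in every variable.
(c) If $G(u)=H(\alpha u)$ for a head $H$ and $\alpha\in\mathbb C$, then $\alpha=\pm1$.
\end{lemma}
\begin{proof}
(a) Let $G_\ell$ be the first nonzero homogeneous term of $G-G(0)$ at the origin, of degree $\ell\ge1$. Put $u=z\mathbf 1+h$. Shift invariance gives $\sum_l\partial_lG=0$, so Euler's identity yields
\[
0=\sum_l\big(\chi(z+h_l)-\chi(z)\big)\partial_lG(h)=\ell\,\chi'(z)\,G_\ell(h)+O(|h|^{\ell+1}).
\]
Hence $\chi'(z)=0$ for every $z\in U$.

(b) A rational function of one variable that is invariant under multiplication by a number of modulus other than one is constant. Apply this to each $\lambda_l$.

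(c) The number $2\pi i/\alpha$ is a period of $G$ in every variable, so $\alpha$ is real by (b). Let $\Omega_r=\{u:\max_{i,j}|\mathrm{Im}(u_i-u_j)|<r\}$. It suffices to show that a nonconstant head is holomorphic on $\Omega_r$ exactly when $r\le\pi$.

For $u\in\Omega_\pi$, all $\lambda_i$ lie in an open half-plane whose boundary contains $0$, so no $\lambda_S$ vanishes. Conversely, a nonconstant function of degree zero is not a polynomial. Hence some $\lambda_S$ divides its reduced denominator. The hyperplane $\lambda_S=0$ has a real point at which the reduced numerator and all coordinates are nonzero. This gives a pole with every $\mathrm{Im}\,u_i\in\{0,\pi\}$, which lies in $\Omega_r$ for all $r>\pi$. \qed
\end{proof}

\begin{lemma}\label{lem:pack}
\textbf{(Nets and packings)} Consider the finite or the smooth class.
(a) For $J\ge1$, some finite subset $\cF$ meets the hypotheses of Theorem~\ref{thm:main} for all $f^*$ in the class, with $\varepsilon^2=2d/J$ or $\varepsilon^2=CJ^{-2\beta/(2\beta+p)}$ respectively.
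(b) For $J,c_0>0$, there is a subset $\cP$ with $|\cP|\ge16$ whose distinct members satisfy
\[
\dist(f,f')^2\ge c\,\rho(J),\qquad J\|f-f'\|^2\le c_0\log|\cP|.
\]
Here $c$ also depends on $c_0$. In the finite class, $\log|\cP|\ge d/40$.
\end{lemma}
\begin{proof}
(a) Take a maximal $\varepsilon$-separated subset for $\dist_+$. In the finite class, comparing volumes bounds the left side of \eqref{eq:ent} by $2(2R+1)^d\le e^{2Rd}$. In the smooth class, $\log|\cF|\le C\varepsilon^{-p/\beta}$ by the entropy bound for H\"older balls \cite{kt}.

(b) We use $K\ge32$ disjoint mean-zero bumps of height $h$. In the finite class, put the values $\pm h$ on each of $K=\lfloor d/2\rfloor$ pairs, with $h=c'\sqrt{\rho(J)}$. In the smooth class, put a rescaled smooth bump on each of $K=L^p$ cubes, with $L=\lceil\max\{32,J^{1/(2\beta+p)}\}\rceil$ and $h=c'L^{-\beta}$. In both cases $Jh^2\le3c'^2K$.

The Gilbert-Varshamov bound \cite{tsybakov} gives at least $2^{K/8}$ sets of bumps that pairwise differ in at least $K/8$ places. Add each set to $f^\circ$. For small $c'$, the resulting functions stay in the class and satisfy $ch\le\dist_+(f,f')=\|f-f'\|\le h$. Moreover, $\dist_+(-f,f')\ge2\sqrt{\mathrm{Var}\,f^\circ}-2h\ge h$, since $\mathrm{Var}\,f^\circ\ge\gamma^3$. \qed
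\end{proof}

We use Fano's inequality \cite{tsybakov} in the following form. Suppose that $|\cP|\ge16$ laws each have Kullback-Leibler divergence at most $\frac14\log|\cP|$ from a common law. Then every rule for identifying the true law has average error probability at least $1/2$.

\subsection*{A1: Proof of Rigidity}
In Steps 1 to 3, we take $u,v\in\mathbb R^{m+1}$ with $u_1,\dots,u_m$ distinct, and heads $G,H$ with $G$ nonconstant. Choose a position $l_0$ with $\partial_{l_0}G\ne0$. By Lemma~\ref{lem:grid}, $\partial_{l_0}G(u_I)\neq0$ for some tuple $I$ from $\{1,\dots,m\}$. We call the $k-1$ entries of this tuple outside position $l_0$ the \emph{anchors}.

\paragraph{Step 1: Exact rigidity.}
We claim that if $G(u_I)=H(v_I)$ for all tuples, then $v=su+t\mathbf 1$ and $H(s\,\cdot)=G$ for some $s=\pm1$ and $t\in\mathbb R$.

Fix the anchors and vary position $l_0$. The $m-k+1$ points $(a_i,b_i)=(e^{u_i},e^{v_i})$, with $i\le m$ not an anchor, satisfy an equation $g(a)=h(b)$. Here $g$ and $h$ are rational of degree at most $D$, and $g$ is nonconstant. The points therefore lie on a curve of degree at most $2D$.

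Since $m-k+1\ge2D(2D+k)$, some irreducible component $\Gamma$, of degree $e$, contains at least $2De+k$ of them. Clearing denominators and applying Lemma~\ref{lem:grid} extends the identity between $G$ and $H$ to $\Gamma^k$.

The coordinate $a$ is nonconstant on $\Gamma$. So is $b$, since $g$ takes no value more than $D$ times. Near a generic point, $\Gamma$ is thus a graph $\log b=\phi(\log a)$ with $\phi'\ne0$, and
\[
G(z_1,\dots,z_k)=H(\phi(z_1),\dots,\phi(z_k)).
\]
Shift invariance of $H$ gives $\sum_l\partial_lG(z)/\phi'(z_l)=0$. By Lemma~\ref{lem:sym}(a), $\phi$ is affine. By Lemma~\ref{lem:sym}(c), its slope is $s=\pm1$. Hence $H(s\,\cdot)=G$, and $ba^{-s}$ is constant on $\Gamma$. Thus $v_i=su_i+t$ for our points on $\Gamma$.

For any other index $i$, put $u'=s(v_i-t)$. Place $i$ in any position, and fill the other positions with our points on $\Gamma$. Replacing $u_i$ by $u'$ leaves $G$ unchanged. By Lemma~\ref{lem:grid}, this holds for all values of the other arguments. By shift invariance, $u'-u_i$ is then a period of $G$ in every variable. Lemma~\ref{lem:sym}(b) gives $u'=u_i$.

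\paragraph{Step 2: Infinitesimal rigidity.}
Let $K\in\cR+\cR^-$ and $w\in\mathbb R^{m+1}$ satisfy
\begin{equation}\label{eq:inf}
K(u_I)+\sum_lw_{i_l}\,\partial_lG(u_I)=0\quad\text{for all tuples }I.
\end{equation}
We claim that $w$ is constant.

Fix the anchors and solve \eqref{eq:inf} for the entry in position $l_0$. This gives $w_i=\chi(u_i)$, where $\chi(z)$ is a rational function of $e^z$ of degree at most $D$. The formula holds for all $i\le m$ except the anchors and at most $D$ zeros of the denominator. Call the remaining indices good. There are at least $2D+k$ of them.

The function $K(z)+\sum_l\chi(z_l)\partial_lG(z)$ has a numerator of degree at most $2D$ in each variable, and it vanishes on good tuples. By Lemma~\ref{lem:grid} it is zero. Applying $\sum_l\partial_l$ gives $\sum_l\chi'(z_l)\partial_lG(z)=0$, so $\chi$ is affine by Lemma~\ref{lem:sym}(a). Being $2\pi i$-periodic, $\chi$ is a constant $\bar w$. Hence $K=0$.

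Now place any other index $i$ in position $l_0$, with good indices elsewhere. Equation~\eqref{eq:inf} reads $(w_i-\bar w)\partial_{l_0}G(u_I)=0$. If $w_i\ne\bar w$, Lemma~\ref{lem:grid} shows that $\partial_{l_0}G$ vanishes whenever $z_{l_0}=u_i$. By shift invariance it vanishes everywhere, a contradiction.

\paragraph{Step 3: Stability on $m+1$ objects.}
Fix $C_0$. Suppose that $u,v\in[-B,B]^{m+1}$, that $u_1,\dots,u_m$ are $\gamma$-separated, and that $G,H\in\cR_0$ have $|G|=1$ and $|H|\le C_0$. We claim that
\begin{equation}\label{eq:fin}
\min_{s=\pm1,\,t\in\mathbb R}\|v-su-t\mathbf 1\|_\infty\le C\eta,\qquad\eta:=\max_I|G(u_I)-H(v_I)|.
\end{equation}
Otherwise there is a convergent sequence $(u^j,v^j,G^j,H^j)\to(u,v,G,H)$ along which the left side exceeds $j\eta_j$. Then $\eta_j\to0$, so Step 1 applies to the limit and supplies a sign $s$.

Put $r_j=\min_t\|sv^j-u^j-t\mathbf 1\|_\infty$, so that $j\eta_j<r_j\to0$. Write $sv^j=u^j+t_j\mathbf 1+r_jw^j$, where $w^j$ has maximum $1$ and minimum $-1$. Let $\tilde H^j=H^j(s\,\cdot)$, which tends to $G$, and let $K^j=(\tilde H^j-G^j)/r_j$. Taylor's formula gives
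\[
K^j(u^j_I)+\sum_lw^j_{i_l}\,\partial_l\tilde H^j(u^j_I)=O(\eta_j/r_j+r_j)\to0.
\]
By Lemma~\ref{lem:norm}(a), $K^j$ is bounded in $\cR+\cR^-$. A subsequential limit satisfies \eqref{eq:inf} with $w$ nonconstant, contradicting Step 2.

\paragraph{Step 4: Proof of part (1).}
Normalize $|G|=1$ and put $\Delta=\|G\circ f-H\circ f'\|$. We may assume $\Delta\le1$, so that $|H|\le C$ by Lemma~\ref{lem:norm}(b).

Let $u$ and $v$ be the values of $f$ and $f'$ at independent objects $x_1,\dots,x_m,x$. Then $\E\eta^2\le(m+1)^k\Delta^2$. Since $f$ is spread, we can fix $x_1,\dots,x_m$ with $\gamma$-separated scores such that $\int\eta(x)^2\mu(dx)\le(m+1)^k\Delta^2/\gamma$.

Let $(s_x,t_x)$ attain the minimum in \eqref{eq:fin}, and let $(s,t)$ minimize $\max_{i\le m}|v_i-su_i-t|$. The latter pair does not depend on $x$. The affine function $z\mapsto(s-s_x)z+t-t_x$ has modulus at most $C\eta(x)$ at $u_1$ and $u_2$. Since $|u_1-u_2|\ge\gamma$, a bound of the same form holds on $[-B,B]$. Hence $|f'(x)-sf(x)-t|\le C\eta(x)$. Squaring and integrating proves part (1).

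\paragraph{Step 5: Proof of parts (2) and (3).}
In the Gumbel representation, comparisons within disjoint pairs are independent. The expected product of their signs is $\tau_\pi$, which is therefore a head. Also $\tau_\pi(-u)=\pm\tau_\pi(u)$. This proves one direction of (2).

Conversely, let $G\in\cR\cap\cR^-$. Away from the coordinate hyperplanes, its poles lie on hypersurfaces $\sum_{i\in S'}1/\lambda_i=0$. None of these contains a hyperplane $\lambda_S=0$ with $|S|\ge3$, because on such a hyperplane any one coordinate can tend to zero alone. So the only poles of $G$ are simple poles on the hyperplanes $\lambda_i+\lambda_j=0$. We show by induction on $k$ that every head with this property lies in $\cM$. The cases $k\le1$ are trivial.

For $i<j$, let $\Res_{ij}G$ be the restriction of $(\lambda_i+\lambda_j)G/(2\lambda_i)$ to $\lambda_j=-\lambda_i$. Then $\Res_{ij}P_\sigma=0$ unless $\sigma$ ranks $i$ and $j$ last. In that case it is $\pm\frac12$ times the Plackett-Luce probability of the order of the other $k-2$ objects. Thus $\Res_{ij}G$ is a head in those $k-2$ variables, again with poles only at pairs. By induction,
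\[
\Res_{ij}G=\sum_{\pi\ni ij}c^{ij}_\pi\,\tau_{\pi\setminus ij}.
\]
Next, $\Res_{ij}\tau_\pi$ equals $\tau_{\pi\setminus ij}$ if $ij\in\pi$, and zero otherwise. It follows that the $\tau_\pi$ are linearly independent: in a linear relation, take successive residues along a maximal $\pi$ with nonzero coefficient.

Residues of $G$ at two disjoint pairs commute, since no other pair sum vanishes identically on the intersection of the two hyperplanes. Hence $c^{ij}_\pi=c_\pi$ does not depend on $ij\in\pi$. The function $G-\sum_{\pi\ne\emptyset}c_\pi\tau_\pi$ has no poles and has degree zero, so it is constant. This proves (2).

For (3), a nonconstant combination of winning probabilities has a pole on $\lambda_1+\dots+\lambda_k=0$. For $k\ge3$ it is therefore not in $\cM$, and Step 1 must give $s=1$. Steps 3 and 4 then apply with $G$ restricted to this subspace and $s$ restricted to $1$. \qed

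\subsection*{A2: Proof of the Evidence Bound}
In the proof of Theorem~\ref{thm:main}, constants may depend on $\delta$. We discard four events of probability at most $\delta$ each, which suffices after rescaling $\delta$. We may assume $J\ge4\log(2/\delta)$. Otherwise $\varepsilon\ge J^{-1/2}\ge c$, and the claim is trivial.

\paragraph{Step 1: The crowd supplies a sequence of heads.}
Let $\E_j$ denote expectation given $\zeta,Y,X_1,\dots,X_{j-1}$. Given all latent rankings, the variables $X_1,\dots,X_n,Y$ are independent, and $X_j$ has density $k!\,P_{\sigma_j}\circ f^*$. Averaging over the latent rankings shows that the density of $X_j$ under $\E_j$ is
\[
1+g_j\le k!,\qquad g_j=G_j\circ f^*,\quad G_j\in\cR_0.
\]
Here $G_j$ depends only on $Y,X_1,\dots,X_{j-1}$. This is the only property of the crowd that we use.

\paragraph{Step 2: Evidence forces correlation.}
Put $A=\sum_j\langle b_j,g_j\rangle$ and $Q=\sum_j\|b_j\|^2$. From $\int(1+b_j)^2d\nu=1$ and $b_j\ge-1$, we get $\int b_j\,d\nu=-\|b_j\|^2/2$ and $\|b_j\|^2\le2$. Therefore
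\[
\E_j\sqrt{e_j(X_j)}=1+\langle b_j,g_j\rangle-\tfrac12\|b_j\|^2\le\exp\big(\langle b_j,g_j\rangle-\tfrac12\|b_j\|^2\big).
\]
It follows that $\E[\sqrt{\ev'}\,e^{-A+Q/2}]\le1$. By Markov's inequality, outside an event of probability $\delta$, the condition $\log\ev\ge J$ implies
\begin{equation}\label{eq:A}
A\ge Q/2+J/4.
\end{equation}

\paragraph{Step 3: The pseudo-labels carry the signal.}
Define
\[
G_Z=\sum_jZ_jG_j,\qquad\kappa=\|G_Z\circ f^*\|,\qquad V=\sum_jZ_j^2e^{|Z_j|}.
\]
Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $\{G\circ f^*:G\in\cR_0\}$, where $r=k!-1$. Condition on data $(X,Y)$ satisfying \eqref{eq:A}. The coordinate $\langle G_Z\circ f^*,\psi_l\rangle$ is a centered Gaussian with standard deviation
\[
\Big\|\sum_j\langle g_j,\psi_l\rangle b_j\Big\|\ge\sum_j\langle g_j,\psi_l\rangle\langle b_j,\psi_l\rangle.
\]
The right sides sum over $l$ to $A$, so some coordinate has standard deviation at least $A/r$. Thus $\kappa\ge\delta A/r$ with probability at least $1-\delta$.

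Since $\|b_j\|^2\le2$, the conditional mean of $V$ is at most $CQ$. Hence $V\le CQ/\delta$ with probability at least $1-\delta$. Together with \eqref{eq:A}, these bounds give
\begin{equation}\label{eq:kappa}
J+V\le C\kappa.
\end{equation}

\paragraph{Step 4: Uniform control of the noise.}
For $\varphi$ with $\nu$-mean zero, put
\[
\xi(\varphi)=\sum_jZ_j\big(\varphi(X_j)-\langle\varphi,g_j\rangle\big).
\]
Suppose that $\sup|\varphi|\le1/2$. Under $\E_j$, the variable $Z_j$ is fixed. The bracket has mean zero, modulus at most one, and variance at most $k!\|\varphi\|^2$. Fix $z\in(0,1]$. The inequality $e^y\le1+y+y^2e^{|y|}$ shows that $\exp(\pm z\xi(\varphi)-z^2k!V\|\varphi\|^2)$ has mean at most one. Hence, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\xi(\varphi)|\le z\,k!\,V\|\varphi\|^2+x/z.
\end{equation}

Fix $f_0\in\cF$ with $\dist_+(f_0,f^*)\le\varepsilon$. For $f\in\cF$, let $R_f$ be the least positive integer with $\dist(f,f^*)\le R_f\varepsilon$, and put
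\[
x_f=R_f(J\varepsilon^2+1)+\log(4r/\delta)\le CR_fJ\varepsilon^2.
\]
By \eqref{eq:ent}, $\sum_fe^{-x_f}\le\delta/(4r)$.

Consider the linear map $(H,H')\mapsto\frac14(H\circ f-H'\circ f_0)$ from $\cR_0\times\cR_0$ to $L^2(\nu)$. Its $2r$ right singular vectors have orthogonal images $\varphi_{f,l}$, each bounded by $1/2$. Apply \eqref{eq:bern} to every $\varphi_{f,l}$, with $x=x_f$ and the deterministic choice $z=\min\{1,\sqrt{x_f/J}/\|\varphi_{f,l}\|\}$. The total failure probability is at most $\delta$. Using \eqref{eq:kappa}, we get
\[
|\xi(\varphi_{f,l})|\le C\kappa\big(\|\varphi_{f,l}\|\sqrt{x_f/J}+x_f/J\big).
\]
Now let $\varphi=H\circ f-H'\circ f_0$, where both terms have norm one. By Lemma~\ref{lem:norm}(b), $\varphi=\sum_lc_l\varphi_{f,l}$ with $|c_l|\le C$. By orthogonality, $|c_l|\|\varphi_{f,l}\|\le\|\varphi\|$. Hence, simultaneously for all such $\varphi$,
\begin{equation}\label{eq:unif}
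|\xi(\varphi)|\le C\kappa\big(\|\varphi\|\,\varepsilon\sqrt{R_f}+R_f\varepsilon^2\big).
\end{equation}

\paragraph{Step 5: Conclusion.}
Let $\varphi^*$ and $\varphi_0$ be the unit vectors along $G_Z\circ f^*$ and $G_Z\circ f_0$. Lemma~\ref{lem:norm} gives $\|\varphi_0-\varphi^*\|\le C\varepsilon$. Put $\hat\varphi=\hat H\circ\hat f$, $\Delta=\|\hat\varphi-\varphi^*\|$ and $R=R_{\hat f}$.

At a unit vector $\varphi$, the objective in \eqref{eq:est} equals
\[
\kappa\langle\varphi,\varphi^*\rangle+\xi(\varphi)=\kappa-\tfrac\kappa2\|\varphi-\varphi^*\|^2+\xi(\varphi).
\]
Comparing $\hat\varphi$ with $\varphi_0$ and using \eqref{eq:unif} gives
\[
\Delta^2\le C\varepsilon^2+\frac2\kappa\,\xi(\hat\varphi-\varphi_0)\le C\Delta\varepsilon\sqrt R+CR\varepsilon^2.
\]
Thus $\Delta^2\le CR\varepsilon^2$. Since $|G_Z/\kappa|\ge1$, Theorem~\ref{thm:rigid}(1) gives $\dist(\hat f,f^*)\le C\Delta$, and so $R\le1+C\Delta/\varepsilon$. Therefore $\Delta^2\le C(\varepsilon^2+\varepsilon\Delta)$, which yields $\Delta\le C\varepsilon$ and the claimed bound.

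If the crowd uses only winners, Step 1 can be run conditionally on the winners. Every $G_j$, and hence $G_Z$, is then a combination of winning probabilities. Theorem~\ref{thm:rigid}(3) gives the bound for $\dist_+$. \qed

\paragraph{Proof of Corollary~\ref{cor:mi}.}
The joint law of the latent rankings and $Y$ does not depend on $f$. Hence $p_f(x\mid y)$ is a mixture of the products $\prod_jk!P_{\sigma_j}(f(x_j))$, with weights that do not depend on $f$. It follows that $|\iota_f-\iota_{f'}|\le nk^2\|f-f'\|_\infty$.

Let $\ev$ be the average of $p_f$ over a grid of mesh $1/n$ in $[-B,B]^d$. Then $\log\ev\ge\iota_{f^*}-k^2-d\log(2Bn+2)$. If $J\ge Cd\log n$, the event $\iota_{f^*}\ge J$ implies $\log\ev\ge J/2$. Theorem~\ref{thm:main} and Lemma~\ref{lem:pack}(a) give (1).

For (2), $I_f(X;Y)$ is the divergence of the data law from the product of $\nu^n$ and the law of $Y$. This product is the same for all $f$. Apply Fano's inequality to Lemma~\ref{lem:pack}(b) with $J=c_0=1$. \qed

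\subsection*{A3: Proof of Minimax Rates}
\paragraph{Upper Bound.}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:pack}(a), it suffices to produce evidence $cJ$. Take a net of the class with small constant radius. Let $\Phi$ consist of the functions $P_\sigma\circ f_1-1/k!$, for $\sigma\in S_k$ and $f_1$ in the net. Then $\log|\Phi|\le Cd$ in the finite class, and $\log|\Phi|\le C$ in the smooth class.

For the net point $f_1$ nearest to $f^*$, Lemma~\ref{lem:norm} gives $\langle G\circ f_1,G\circ f^*\rangle\ge c|G|^2$ for all $G\in\cR_0$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:dict}
\sum_\sigma\langle P_\sigma\circ f_1-1/k!,\ G\circ f^*\rangle^2\ge c|G|^2.
\end{equation}

Fix a set $\mathcal A$ of $M$ workers, a symbol $y$ and $\varphi\in\Phi$. Take two disjoint blocks of $N'=\lfloor N/2\rfloor$ tasks from worker $w$. Let $U_w$ and $U'_w$ be the sums of $\mathbf 1\{Y_j=y\}\varphi(X_j)/\sqrt{N'}$ over these blocks, and put $U=\sum_{w\in\mathcal A}U_wU'_w$.

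If the answers are fixed and $X\sim\nu^n$, these sums are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy one. Thus, for $0<z\le1/2$,
\[
\E e^{zU_wU'_w}\le\E e^{z^2U_w^2/2}\le(1-z^2)^{-1/2}\le e^{z^2}.
\]
So $\exp(zU-z^2M)$ is an e-variable. Let $\ev$ be its average over all $(\mathcal A,y,\varphi)$.

Now consider the true law, and let $\mathcal A$ be the memoryless set. Let $G_{w,y}\in\cR_0$ have coefficients $T_w(y\mid\sigma)$, centered over $\sigma$. Then $\sum_y|G_{w,y}|^2\ge cq_w$, and $\mathbf 1\{Y_j=y\}\varphi(X_j)$ has mean $\theta_w=\langle\varphi,G_{w,y}\circ f^*\rangle$. Summing \eqref{eq:dict} over $w$ and $y$ shows that some pair $(y,\varphi)$ has
\[
\E U=N'\sum_{w\in\mathcal A}\theta_w^2\ge c_1MNq,
\]
for a constant $c_1\in(0,1]$. The variables $U_w,U'_w$ are independent with variances at most one, so $\mathrm{Var}\,U\le M+2\E U$. By Chebyshev's inequality, $U\ge\frac12\E U$ except with probability $C/J$.

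Take $z=\frac{c_1}4\min\{1,Nq\}$. On this event,
\[
\log\ev\ge\frac{c_1^2}{16}J-\log\binom WM-\log(k!\,|\Phi|).
\]
If $J\ge C_\delta(1+\log|\Phi|)$, the evidence is at least $c_1^2J/32$ with probability at least $1-\delta/2$, as required. Otherwise $\rho(J)\ge1/C_\delta$, and (1) is trivial.

\paragraph{Lower Bound.}
Let $W-M$ workers give constant answers. Let the others answer $y\in\{1,\dots,k\}$ with
\[
T_a(y\mid\sigma)=(1-a)/k+a\,\mathbf 1\{y=\sigma(1)\},\qquad-1/k\le a\le1.
\]
This matrix has quality $a^2$. With respect to $\nu$ times the uniform law, one task and its answer have density $1+ah_f$, where
\[
h_f(x,y)=\frac{k\,e^{f(x_y)}}{\sum_le^{f(x_l)}}-1.
\]
The function $h_f$ has mean zero, $|h_f|\le k$, and $\|h_f-h_{f'}\|\le C\|f-f'\|$.

If $Nq\ge1/(2k^2)$, take $a=\sqrt q$. The density is at least $e^{-2B}$. Bounding the Kullback-Leibler divergence of each observation by its $\chi^2$-divergence, the total divergence between $f$ and $f'$ is at most $CMNq\|f-f'\|^2\le CJ\|f-f'\|^2$.

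If $Nq<1/(2k^2)$, give each worker an independent uniform sign and take $a=\pm\sqrt q$. This is a mixture of crowds in $\mathcal C$, so a lower bound for it suffices. The data of one worker have density
\[
L_f=\frac12\sum_\pm\prod_{j=1}^N\big(1\pm\sqrt q\,h_f(x_j,y_j)\big)=\sum_{|S|\text{ even}}q^{|S|/2}\prod_{j\in S}h_f(x_j,y_j).
\]
The arithmetic-geometric mean inequality gives $L_f\ge(1-qk^2)^{N/2}\ge2^{-1/2}$. The terms of $L_f-L_{f'}$ for different $S$ are orthogonal, and telescoping each product gives
\[
\|L_f-L_{f'}\|^2\le\sum_{s\ge2}\frac{(Nq)^s}{s!}\,s^2k^{2s-2}\|h_f-h_{f'}\|^2\le C(Nq)^2\|f-f'\|^2.
\]
The total divergence is again at most $CJ\|f-f'\|^2$. In both cases, Fano's inequality and Lemma~\ref{lem:pack}(b) with small $c_0$ prove (2).

\paragraph{Too Few Answers.}
Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $S_k$, and let the crowd answer $Y_j=\sigma_j\circ\omega_j$. A worker all of whose $\omega_j$ equal the identity is memoryless with quality one. The number of such workers is binomial with mean $W(k!)^{-N}\ge32M$. By Chebyshev's inequality, the crowd lies in $\mathcal C$ with probability at least $7/8$.

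After averaging over $\omega$, the answers are uniform and independent of $X$, whatever $f^*$ is. Take $\cP$ from Lemma~\ref{lem:pack}(b) with $J=c_0=1$. Balls of small constant radius around its members are disjoint. Hence, for some $f^*\in\cP$, the estimator falls in the ball around $f^*$ with probability at most $1/16$. Given that the crowd lies in $\mathcal C$, this probability is at most $1/14$. So it is at most $1/14$ for some fixed crowd in $\mathcal C$, which proves (3). \qed

\begin{thebibliography}{20}
\bibitem{hajek} Hajek, B., Oh, S., Xu, J.: Minimax-optimal inference from partial rankings. In: NeurIPS. (2014)
\bibitem{shah} Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., Wainwright, M.: Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. Journal of Machine Learning Research. (2016)
\bibitem{luo} Luo, Y., Fang, S., Han, R., Xu, Y.: Deep ranking with heterogeneous effects. arXiv:2604.16129. (2026)
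\bibitem{chen} Chen, X., Bennett, P., Collins-Thompson, K., Horvitz, E.: Pairwise ranking aggregation in a crowdsourced setting. In: WSDM. (2013)
\bibitem{suh} Suh, C., Tan, V., Zhao, R.: Adversarial top-$K$ ranking. IEEE Transactions on Information Theory. (2017)
\bibitem{jin} Jin, T., Xu, P., Gu, Q., Farnoud, F.: Rank aggregation via heterogeneous Thurstone preference models. In: AAAI. (2020)
\bibitem{shejole} Shejole, K., Agarwal, T., Agarwal, A., Ghosh, A.: Finding the signal in the spam: Jointly learning rewards and worker reliability from pairwise comparisons. arXiv:2608.10045. (2026)
\bibitem{ropal} Han, B., Pan, Y., Tsang, I.: Robust Plackett-Luce model for $k$-ary crowdsourced preferences. Machine Learning. (2018)
\bibitem{dateline} Han, B.: DATELINE: Deep Plackett-Luce model with uncertainty measurements. arXiv:1812.05877. (2018)
\bibitem{hausman} Hausman, J., Abrevaya, J., Scott-Morton, F.: Misclassification of the dependent variable in a discrete-response setting. Journal of Econometrics. (1998)
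\bibitem{kallus} Kallus, N.: Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917. (2025)
\bibitem{sturmfels} Sturmfels, B., Welker, V.: Commutative algebra of statistical ranking. Journal of Algebra. (2012)
\bibitem{datar} Datar, A., Rajkumar, A., Augustine, J.: Byzantine spectral ranking. In: NeurIPS. (2022)
\bibitem{vovk} Vovk, V., Wang, R.: E-values: Calibration, combination and applications. Annals of Statistics. (2021)
\bibitem{grunwald} Gr\"unwald, P., Henzi, A., Lardy, T.: Anytime-valid tests of conditional independence under model-X. Journal of the American Statistical Association. (2024)
\bibitem{zhang} Zhang, T.: From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics. (2006)
\bibitem{lecam} Le Cam, L.: Convergence of estimates under dimensionality restrictions. Annals of Statistics. (1973)
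\bibitem{yellott} Yellott, J.: The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. Journal of Mathematical Psychology. (1977)
\bibitem{kt} Kolmogorov, A., Tikhomirov, V.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk. (1959)
\bibitem{tsybakov} Tsybakov, A.: Introduction to Nonparametric Estimation. Springer. (2009)
\end{thebibliography}
\end{document}
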